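# Dividends in a Foreign Currency under Unknown Dependence: the Guaranteed Value for Small Discount Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An insurance company with a spectrally negative Lévy surplus of positive mean pays dividends in a foreign currency, with no penalty at ruin. The exchange rate is a non-deterministic exponential Lévy process with a finite moment of some order above one. We ask what expected value of dividends the company can guarantee if it knows the laws of the two processes but not their joint law. We find this value explicitly, up to an error $o(\min\{x,1/q\})$, as the initial capital $x$ tends to infinity and the effective discount rate $q$ tends to zero, the currency fluctuations being held fixed. The answer involves the adjustment coefficient of the surplus, the entropy rate of the exchange rate and a worst-case profit rate. If the latter is positive, it is asymptotically optimal to pay a fixed annual dividend and to suspend it whenever the accumulated profit lies below a straight line. No barrier strategy guarantees more than $x$ plus a constant. We also find the limit of the rescaled value when the currency fluctuations vanish together with the discount rate.

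*2020 Mathematics Subject Classification:* Primary 60G51, 93E20; Secondary 60F10, 91G05.

## 1 Introduction

A shareholder who receives dividends from an insurer abroad carries two risks: the claims of the company and the movements of the currency. Long records exist for each of them separately. Much less is known about how they interact. A currency shock may feed into claim costs years later, and a catastrophe may move a currency long after the claims have been settled.

The valuation of an insurer by its expected discounted dividends goes back to de Finetti [5]. Avram et al. [2] treated a spectrally negative Lévy surplus, and Loeffen [13] showed that a barrier strategy is optimal when the jump density is completely monotone. Eisenberg and Krühner [7] brought an exchange rate into the Brownian model. Eisenberg and Palmowski [8] let the surplus and the logarithm of the exchange rate form a bivariate Lévy process, and gave necessary and sufficient conditions for a barrier to be optimal. In their model all dependence is instantaneous, acting through correlated Brownian parts or simultaneous jumps. A Cramér–Lundberg surplus and a Brownian exchange rate, for instance, are forced to be independent.

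We keep the two marginal laws of [8] and admit every joint law. *How much can the company then guarantee, and by which strategy?*

Bounds over all joint laws with given marginals are a standard tool in risk aggregation, see Embrechts et al. [9]. For Lévy processes, Lim and Ooi [11] study optimal couplings within the class of immersion couplings, which rules out leads and lags. Robust dividend problems have been solved by Chakraborty et al. [4] and Boonen et al. [3], but there it is the law of the surplus that is uncertain. We know of no earlier treatment of a dividend problem in which only the dependence is unknown.

We answer the question to first order for large capital and a small effective discount rate, without a penalty at ruin. The starting point is that the mean of a positive martingale at a distant date is carried by rare events. Martin [14] drew attention to this in the valuation of long-dated assets, and its quantitative form is the estimate behind Stein's lemma in hypothesis testing [6, Section 3.4].

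If the exchange rate has entropy rate $H$, an event of probability about $e^{-Ht}$ carries nearly all the value of a payment due at time $t$. Such a payment can therefore be counted on only if it fails with a still smaller probability. This requirement limits the profit that the company can promise. It also limits the time for which a given reserve protects that promise. When the promised profit rate is positive, the resulting strategy pays a constant dividend, a habit of real companies documented by Lintner [12], although no smoothness is imposed and the shareholder is risk neutral.

Section 2 sets up the model and the constants that enter the solution. The results are stated in Section 3 and illustrated by two examples in Section 4. Their proofs are collected in Section 5.

## 2 The Model

Before dividends, the surplus is $x+X_t$ with $x\ge0$. Here $X$ is a spectrally negative Lévy process with $X_0=0$, non-monotone paths and mean $\mu:=\mathbb E[X_1]\in(0,\infty)$. We write $\bar X_t:=\sup_{s\le t}X_s$. The variable $X_1$ is unbounded below, and $\bar X_1$ has finite exponential moments of every order.

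As in [8], one unit paid at time $t$ is worth $e^{-Y_t}$ to the shareholder, where the Lévy process $Y$ accounts for both conversion and discounting. We take $Y_0=0$ and write
$$e^{-Y_t}=e^{-qt}M_t,\qquad M_t=e^{Z_t},\qquad \mathbb E[M_1]=1 .$$
Thus $Z$ is a Lévy process and $M$ is a martingale. The *effective discount rate* $q$ is positive in [8]; we allow $q\ge0$.

**Assumption.** Throughout, $Z$ is not identically zero and $\mathbb E[M_1^p]<\infty$ for some $p>1$.

We realise $(X,Z)$ as the coordinate process on the space of pairs of càdlàg paths starting at zero, with its right-continuous natural filtration $(\mathcal F_t)$. A *coupling* is any probability measure on this space whose marginals are the given laws $P_X$ and $P_Z$ of the two processes.

Couplings may be mutually singular, so strategies are defined path by path. A *strategy* is an adapted, non-decreasing, right-continuous process $L$ with $L_{0-}=0$ such that
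$$L_t-L_{t-}\le U_t:=(x+X_t-L_{t-})^+\qquad\text{and}\qquad L_t=L_{t\wedge T},$$
where $T:=\inf\{t\ge0:x+X_t-L_t<0\}$ is the ruin time. A strategy may use the history of both processes, but no external randomisation. It follows from the definition that, for $s\le t$,
$$L_t-L_{s-}\le U_s+\sup_{s\le u\le t}(X_u-X_s),\qquad\text{and}\qquad T\le t\ \text{ if }\ X_t-X_s<-U_s. \tag{1}$$
In particular, $L_t\le x+\bar X_t$.

The return of $L$ under a coupling $P$ is
$$V(L,P):=\mathbb E_P\Big[\int_{[0,\infty)}e^{-qt}M_t\,dL_t\Big].$$
We study the *guaranteed value* $G$ and the *lowest value* $\underline V$,
$$G_q(x):=\sup_L\inf_P V(L,P),\qquad \underline V_q(x):=\inf_P\sup_L V(L,P).$$
In the second problem the company is told the coupling before it acts. Clearly $x\le G_q(x)\le\underline V_q(x)$.

### 2.1 Preliminaries

Let $\tilde P_Z$ be the Esscher transform of $P_Z$, which has density $M_t$ up to time $t$. Under it $Z$ is a Lévy process with finite exponential moments of small positive and negative order. Its mean is the *entropy rate*
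$$H:=\mathbb E[M_1\log M_1]\in(0,\infty).$$

Let $Q$ be a kernel that generates $X$ from $Z$. Call it *non-anticipating* if, for every $t$, the law of $X$ on $[0,t]$ depends only on $Z$ on $[0,t]$. Then $Z$ is an $(\mathcal F_t)$-Lévy process under $P_Z\otimes Q$, and $\tilde P_Z\otimes Q$ has density $M_t$ on $\mathcal F_t$. Denoting the two expectations by $\mathbb E$ and $\tilde{\mathbb E}$, we have
$$\mathbb E\Big[\int_{[0,\infty)}M_t\,dK_t\Big]=\tilde{\mathbb E}[K_\infty] \tag{2}$$
for every adapted, non-decreasing, right-continuous $K$ with $K_{0-}=0$. This includes the case where $X$ is a fixed path.

For the surplus, let $\kappa(\theta):=\log\mathbb E[e^{-\theta X_1}]\in(-\infty,\infty]$ for $\theta\geq 0$, and put
$$\gamma:=\sup\{\theta\ge0:\kappa(\theta)\le0\},\qquad I(y):=\sup_{\theta\ge0}\{-\theta y-\kappa(\theta)\}.$$
The adjustment coefficient $\gamma$ is finite, and $\kappa(\gamma)\le0$ by Fatou's lemma. We shall use Lundberg's inequality [1] and Cramér's theorem [6, Section 2.2]: for all real $u$ and $y$,
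$$\mathbb P\big[\inf_t X_t<-u\big]\le e^{-\gamma u},\qquad \lim_{n\to\infty}\tfrac1n\log\mathbb P[X_n\le yn]=-I(y). \tag{3}$$
Finally, the *worst-case profit rate* is
$$m:=\sup_{\theta>0}\frac{-\kappa(\theta)-H}{\theta}.$$
It equals $-\infty$ for heavy-tailed claims.

**Lemma 2.1.**

(i) $I(y)>H$ for $y<m$, and $I(y)<H$ for $y>m$.

(ii) If $m\ge0$, there is $\theta\in(0,\gamma]$ with $\kappa(\theta)+\theta m=-H$. In particular, $\gamma>0$.

(iii) If $m\ge0$ and $\gamma'>\gamma$, there are $w>H/\gamma'$ and $c>0$ such that $\mathbb P[X_d\le-wd]\ge ce^{-\gamma'wd}$ for all integers $d\ge1$.

*Proof.* (i) By definition, $I(y)\le H$ if and only if $y\ge m$. The inequality is strict for $y>m$, because $I$ is convex and vanishes on $[\mu,\infty)$.

(ii) The function in the definition of $m$ is upper semicontinuous and tends to $-\infty$ at $0$ and at $\infty$. So it has a maximiser $\theta$. There $\kappa(\theta)\le-H$, whence $\theta\le\gamma$.

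(iii) By convex duality, $\sup_{w\in\mathbb R}\{\gamma'w-I(-w)\}=\kappa(\gamma')>0$. Hence $I(-w)<\gamma'w$ for some $w>0$, and (3) gives the bound. Since $-w<m$, part (i) gives $\gamma'w>H$. $\square$

## 3 Main Results

Except in Theorem 3.6, the laws $P_X$ and $P_Z$ are fixed while $x$ and $q$ vary. Put
$$N:=\min\{x,1/q\},\qquad e_q(t):=\int_0^te^{-qu}\,du,$$
with $1/0=\infty$. Error terms are uniform in $(x,q)$ as $N\to\infty$. The letter $C$ denotes constants depending only on $P_X$ and $P_Z$.

For $m<0$ let $v_q(x):=x$. For $m\ge0$ let $k:=H/\gamma$ and
$$v_q(x):=\max_{0\le t\le x/k}\big\{x-kt+(m+k)\,e_q(t)\big\}. \tag{4}$$
If $m=0$, this again equals $x$. If $m>0$, the maximum is attained at $t=\min\{x,b_q\}/k$, where
$$b_q:=\frac kq\log\Big(1+\frac mk\Big).$$
In that case $v_0(x)=(1+m/k)x$, and for $q>0$,
$$v_q(x)=\begin{cases}\dfrac{m+k}{q}\big(1-e^{-qx/k}\big),& x\le b_q,\\[2mm] x-b_q+\dfrac mq,& x>b_q.\end{cases}$$

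For $m>0$ we define a strategy $L^*$. Let
$$b:=\min\{x,b_q\},\qquad \Delta:=N^{2/3},\qquad n_0:=\lfloor (b-2\Delta)/k\rfloor .$$

- At time $0$, pay $x-b$.
- At each time $n=1,\dots,n_0$, pay $m+k$ if the company is not ruined and $X_n\ge mn-\Delta$.
- Make no other payments.

So the company distributes the profit $m$ and releases the amount $k$ from its reserve each year. It does not need to observe the exchange rate.

**Theorem 3.1.** *As $N\to\infty$,*
$$G_q(x)=v_q(x)+o(N).$$
*If $m>0$ and $N$ is large, then $V(L^*,P)\ge v_q(x)-CN^{2/3}$ for every coupling $P$.*

*Proof.* See Sections 5.1–5.3. $\square$

For $m>0$ the gain $v_q(x)-x$ over immediate liquidation is of exact order $N$, so the theorem determines its leading term. Barrier strategies lose all but a bounded part of this gain. Let $L^a_t:=(x+\bar X_{t\wedge T}-a)^+$ be the barrier strategy at level $a$.

**Theorem 3.2.** *There are a coupling $P$ and a constant $C$ such that*
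$$V(L^a,P)\le(x-a)^++C\qquad\text{for all }x\ge0,\ a\ge0,\ q\ge0 .$$

*Proof.* See Section 5.4. $\square$

We turn to a company that knows the coupling.

**Theorem 3.3.** *If $m\ge0$, then $\underline V_q(x)\le x+m\,e_q(x/k)+o(N)$ as $N\to\infty$. If $m<0$, then $\underline V_q(x)\le x+C$ for all $x$ and $q$.*

*Proof.* See Sections 5.2 and 5.3. $\square$

**Corollary 3.4.** *For every $x\ge0$ we have $\sup_{q\ge0}\underline V_q(x)<\infty$. If $m>0$, then as $x\to\infty$ and $qx\to0$,*
$$G_q(x)\sim\underline V_q(x)\sim\Big(1+\frac{\gamma m}{H}\Big)x .$$

*Proof.* Extra capital can be paid out at once, so $\underline V_q(x)\le\underline V_0(x')$ for $x'\ge x$. The right-hand side is finite for large $x'$ by Theorem 3.3. For the second claim, combine Theorems 3.1 and 3.3 with $e_q(x/k)\sim x/k$. $\square$

**Remark 3.5.** The couplings of [8] behave differently. Let $m>0$ and $x>0$, and let $(X,Z)$ be a bivariate Lévy process. After the change of measure by $M$, the process $X$ is again a spectrally negative Lévy process. Its mean is at least $m$, by the entropy inequality $-\theta\,\mathbb E[M_1X_1]\le H+\kappa(\theta)$. Paying at rate $m/2$ therefore avoids ruin with positive probability under the new measure, and returns at least a positive multiple of $1/q$. So the value is unbounded as $q\downarrow0$ under each Lévy coupling, whereas $\underline V_q(x)$ stays bounded.

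The results above concern discount rates that are small compared with $H$. In our last result the two are of the same order.

**Theorem 3.6.** *Fix $x>0$ and $Y$ with $q>0$. Let $\phi(x):=\mathbb P[\inf_t(x+X_t)\ge0]$, and let $F^{-1}$ be the quantile function of $A:=\int_0^\infty e^{-Y_t}dt$. Write $G^{\varepsilon}$ and $\underline V^{\varepsilon}$ for the two values when $Y_t$ is replaced by $Y_{\varepsilon t}$. Then*
$$\lim_{\varepsilon\downarrow0}\varepsilon\,G^{\varepsilon}(x)=\lim_{\varepsilon\downarrow0}\varepsilon\,\underline V^{\varepsilon}(x)=\mu\int_0^{\phi(x)}F^{-1}(u)\,du .$$

*Proof.* See Section 5.5. $\square$

The limit is $\mu/q$ times the Lorenz curve of the perpetuity $A$, evaluated at the survival probability.

## 4 Examples

In both examples the exchange rate is a geometric Brownian motion with volatility $\delta>0$, so that $H=\delta^2/2$.

**Example 4.1.** Let $X_t=\mu t+\sigma B_t$ for a standard Brownian motion $B$. Then
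$$\gamma=\frac{2\mu}{\sigma^2},\qquad m=\mu-\sigma\delta,\qquad k=\frac{\sigma^2\delta^2}{4\mu}.$$
Suppose that $\mu>\sigma\delta$. The annual dividend of $L^*$ is $m+k=(\mu-\sigma\delta/2)^2/\mu$.

The worst Lévy coupling is the one with perfectly correlated Brownian motions that turns the drift into $m$ after the change of measure. Its value is $x-a^*+m/q$ above the classical barrier $a^*\sim(\sigma^2/m)\log(1/q)$; see [7, Proposition 2.1] for the formulas. The guaranteed value has the same form up to $o(1/q)$. However, the logarithmic level $a^*$ is replaced by $b_q$, which is of order $1/q$. $\blacksquare$

**Example 4.2.** Take the Cramér–Lundberg model with premium rate $c$, claim intensity $\lambda$ and exponential claims of mean $1/\beta$. Then $\kappa(\theta)=-c\theta+\lambda\theta/(\beta-\theta)$ for $\theta<\beta$, and
$$\gamma=\beta-\frac\lambda c,\qquad m=c-\inf_{0<\theta<\beta}\Big\{\frac\lambda{\beta-\theta}+\frac H\theta\Big\}=c-\frac{(\sqrt\lambda+\sqrt H)^2}{\beta}.$$
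The only Lévy coupling is the independent one. Within the model of [8], the volatility $\delta$ is thus irrelevant once $q$ is given.

Now let $c=1.3$ and $\lambda=\beta=2$, so that $\mu=0.3$. For $\delta=0.2$ we find
$$m=0.09,\qquad k\approx0.0433,\qquad b_q\approx0.0487/q .$$
For $x\ge b_q$ the company can guarantee a gain of about $0.0413/q$ over liquidation, to first order. Under independence the gain is $0.3/q$. If $\delta\ge\sqrt{5.2}-2\approx0.28$, then $m\le0$ and immediate liquidation is asymptotically optimal. $\blacksquare$

## 5 Proofs

### 5.1 The lower bound in Theorem 3.1

Since $G_q(x)\ge x$, we may assume $m>0$. Then $b$ and $n_0$ are of exact order $N$. After a payment at time $n\geq 1$ the surplus is at least $b-\Delta-kn\ge\Delta$, so $L^*$ is a strategy. Take $\theta$ from Lemma 2.1(ii), so that
$$\mathbb E\big[e^{-\theta(X_n-mn)}\big]=e^{-Hn}. \tag{5}$$

Suppose that ruin occurs. Let $n$ be the time of the last annual payment, with $n=0$ if there is none. Then
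$$X_n\ge mn-\Delta\qquad\text{and}\qquad\inf_{t\ge n}X_t<(m+k)n-b .$$
For fixed $n$, we bound the probability of this event by Lundberg's inequality, applied after time $n$. Using $\gamma k=H$, $\theta\le\gamma$ and (5), we get the bound
$$\mathbb E\big[e^{-\gamma(X_n-mn)+Hn-\gamma b};\,X_n-mn\ge-\Delta\big]\le e^{Hn-\gamma b+(\gamma-\theta)\Delta}\,\mathbb E\big[e^{-\theta(X_n-mn)}\big]=e^{-\gamma b+(\gamma-\theta)\Delta}.$$
Since $\gamma b\ge Hn_0+2\gamma\Delta$, summing over $n$ gives
$$\mathbb P[T<\infty]\le(n_0+1)e^{-Hn_0-\theta\Delta}.$$
By (5) we also have $\mathbb P[X_n<mn-\Delta]\le e^{-Hn-\theta\Delta}$. Hence, for $1\le n\le n_0$, the event $D_n$ that nothing is paid at time $n$ satisfies
$$\mathbb P[D_n]\le(n_0+2)e^{-Hn-\theta\Delta}.$$

Let $P$ be any coupling. Splitting according to whether $Z_n\le Hn+\theta\Delta/2$ and using Chebyshev's inequality, we obtain
$$\mathbb E_P[M_n;D_n]\le(n_0+2)e^{-\theta\Delta/2}+\tilde P_Z\big[Z_n>Hn+\theta\Delta/2\big]\le CN^{-1/3}.$$
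Therefore
$$V(L^*,P)\ge x-b+(m+k)\sum_{n=1}^{n_0}e^{-qn}-CN^{2/3}.$$
The sum is at least $e_q(b/k)-1-2\Delta/k$. As $b/k$ is the maximiser in (4), the claim follows. $\square$

### 5.2 A surplus that follows the exchange rate

Our first coupling makes a period of low profit follow each period in which the exchange rate has risen strongly.

**Lemma 5.1.** *For every real $m'>m$ there is a non-anticipating kernel $Q$ such that $P_Z\otimes Q$ is a coupling and $\tilde{\mathbb E}[\sup_t(X_t-m't)]<\infty$.*

*Proof.* Choose $y\in(m,m')$ and, by Lemma 2.1(i), a number $h$ with $I(y)<h<H$. For an integer $\ell$ put
$$\alpha:=P_Z[Z_\ell\ge h\ell]\le e^{-h\ell},\qquad\tilde\alpha:=\tilde P_Z[Z_\ell\ge h\ell].$$
As $\ell\to\infty$ we have $\tilde\alpha\to1$. By (3), we also have $\alpha\le\min\{1/2,P_X[X_\ell\le y\ell]\}$ for large $\ell$. Then
$$\nu_1:=P_X[\,\cdot\mid X_\ell\le y\ell],\qquad\nu_0:=\frac{P_X-\alpha\nu_1}{1-\alpha}\le2P_X$$
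are probability laws for paths on $[0,\ell]$.

Cut time into blocks of length $\ell$. Given $Z$, draw the increment paths of $X$ over the blocks independently. Use $P_X$ for the first block. For each later block, use $\nu_1$ if $Z$ increased by at least $h\ell$ over the preceding block, and $\nu_0$ otherwise. This kernel $Q$ is non-anticipating. Under $P_Z\otimes Q$ the blocks of $X$ are independent with law $\alpha\nu_1+(1-\alpha)\nu_0=P_X$, so we have a coupling.

Under $\tilde P_Z\otimes Q$ the blocks after the first are i.i.d. Their mean increment is at most
$$\tilde\alpha\,y\ell+2(1-\tilde\alpha)\,\ell\,\mathbb E[X_1^+],$$
which is less than $m'\ell$ for large $\ell$. Their law has a bounded density with respect to $P_X$, so the supremum over a block has all exponential moments. Hence, for small $r>0$, the expectation of the supremum of $e^{r(X_t-m't)}$ over the $j$th block decays geometrically in $j$. Summing over $j$ proves the lemma. $\square$

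If $m<0$, take $m'=0$. By (2), every strategy returns at most $\tilde{\mathbb E}[L_\infty]\le x+\tilde{\mathbb E}[\sup_tX_t]$ under this coupling. This proves Theorems 3.1 and 3.3 for $m<0$.

### 5.3 The upper bounds in Theorems 3.1 and 3.3

Let $m\ge0$. We modify the coupling above, so that the company is ruined whenever the exchange rate is going to rise by more than its reserve can cover.

Fix $\varepsilon\in(0,H/2)$ and put $m':=m+\varepsilon$ and $\gamma':=\gamma+\varepsilon$. Take $Q$ from Lemma 5.1 and $w$ from Lemma 2.1(iii). The quantity $H_p:=(p-1)^{-1}\log\mathbb E[M_1^p]$ tends to $H$ as $p\downarrow1$, so we can fix $p>1$ with $H_p<\gamma'w$. Constants $C_\varepsilon$ may depend on $\varepsilon$, but not on $x$, $q$ or the strategy.

Fix a strategy $L$. Let $\mathbb S:=\{0,1,2,\dots\}$ for Theorem 3.1, and $\mathbb S:=\{0\}$ for Theorem 3.3. Since $U_0=x$, the coupling constructed below does not depend on $L$ in the second case.

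**Step 1. Inserting a crash.** Sample $(X,Z)$ from $P_Z\otimes Q$. For $s\in\mathbb S$ let
$$E_s:=\Big\{\sup_{t\ge s}(Z_t-Z_s)>\gamma'U_s+\varepsilon(N+s)\Big\},\qquad d_s:=\lfloor U_s/w\rfloor+1 .$$
Then $U_s<wd_s\le U_s+w$. By the maximal inequality for $M$,
$$\mathbb P[E_s\mid\mathcal F_s]\le e^{-\gamma'U_s-\varepsilon(N+s)}. \tag{6}$$
Let $S$ be the least $s\in\mathbb S$ for which $E_s$ occurs, with $S=\infty$ if there is none. Note that $S$ is not a stopping time.

On $\{S=\infty\}$ put $\hat X:=X$. On $\{S=s\}$, given $(X,Z)$, draw a path $X'$ from $P_X[\,\cdot\mid X_d\le-wd]$ with $d=d_s$, and put $\hat X:=X\oplus_sX'$. This is the path that follows $X$ up to time $s$ and has the increments of $X'$ afterwards.

By Lemma 2.1(iii), the conditional law of $X'$ has density at most $C_\varepsilon e^{\gamma'U_s}$ with respect to $P_X$. Hence, for measurable $f\ge0$,
$$\mathbb E[f(\hat X);S=s]\le C_\varepsilon\,\mathbb E\Big[1_{E_s}\,e^{\gamma'U_s}\!\int f(X\oplus_s\omega)\,P_X(d\omega)\Big]\le C_\varepsilon e^{-\varepsilon(N+s)}\!\int f\,dP_X . \tag{7}$$
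In the last step we conditioned on $\mathcal F_s$, and then used (6) and the fact that $X$ has law $P_X$.

With the constant from (7), let $\eta:=C_\varepsilon\sum_{s\ge0}e^{-\varepsilon(N+s)}$. It tends to $0$ as $N\to\infty$. Take $N$ so large that $\eta<1$ and $P_Z[E_0]\le1/2$; the event $E_0$ depends on $Z$ only.

Let $P_0$ and $P_+$ be the sub-probability laws of $(\hat X,Z)$ on $\{S=0\}$ and $\{S>0\}$, and consider $P_0+(1-\eta)P_+$. Its $Z$-marginal falls short of $P_Z$ by $\eta P_Z[\,\cdot\cap E_0^c]$. To its $X$-marginal, the event $\{S=\infty\}$ contributes at most $(1-\eta)P_X$, and by (7) the event $\{S<\infty\}$ contributes at most $\eta P_X$. So the $X$-marginal equals $P_X-\nu$ for a measure $0\le\nu\le P_X$ of mass $\eta P_Z[E_0^c]$. It follows that
$$P:=P_0+(1-\eta)P_++\nu\otimes P_Z[\,\cdot\mid E_0^c] \tag{8}$$
is a coupling.

**Step 2. Two negligible contributions.** Consider first the dividends paid along $(\hat X,Z)$ from time $S=s$ on. The strategy is adapted, so $U_s$ has the same value for $\hat X$ as for $X$. By (1), these dividends end by time $s+d_s$, and their total is at most $U_s+\bar X'_{d_s}$. Jensen's inequality gives
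$$\mathbb E\big[\bar X_d\mid X_d\le-wd\big]\le\log\frac{\mathbb E[e^{\bar X_1}]^d}{\mathbb P[X_d\le-wd]}\le C_\varepsilon d .$$
So, given $(X,Z)$, the expected total is at most $C_\varepsilon d_s$.

By the inequalities of Hölder and Doob, together with (6) and $U_s\ge w(d_s-1)$,
$$\mathbb E\Big[1_{E_s}\sup_{s\le t\le s+d_s}M_t\,\Big|\,\mathcal F_s\Big]\le C_\varepsilon M_s\exp\Big\{-\frac{p-1}p\Big((\gamma'w-H_p)d_s+\varepsilon(N+s)\Big)\Big\}.$$
Since $\gamma'w>H_p$, the exponential absorbs the factor $d_s$. As $\mathbb E[M_s]=1$, all dividends from time $S$ on contribute at most
$$C_\varepsilon\sum_{s\ge0}e^{-\varepsilon(N+s)(p-1)/p}\le C_\varepsilon$$
to $V(L,P)$.

Consider next the last term of (8). The time $\tau:=\inf\{t:Z_t>\gamma'x+\varepsilon N\}$ is infinite on $E_0^c$. For a fixed path $X$, we use (2), the bound $L\le x+\bar X$ and integration by parts to obtain
$$\mathbb E\Big[1_{E_0^c}\int_{[0,\infty)}e^{-qt}M_t\,dL_t\Big]\le\tilde{\mathbb E}\Big[\int_{[0,\tau)}e^{-qt}dL_t\Big]\le x+W,$$
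where
$$W:=\sum_{n\ge0}e^{-qn}\,\tilde P_Z[\tau>n]\,(\bar X_{n+1}-\bar X_n).$$
Under $\tilde P_Z$ the variable $\sup_t(|Z_t-Ht|-\varepsilon t)$ is integrable, by Lundberg's inequality. Hence $\tilde{\mathbb E}[\tau]\le C_\varepsilon x$, and Minkowski's inequality gives $\|W\|_{L^2(P_X)}\le C_\varepsilon N$. By the Cauchy–Schwarz inequality, the last term of (8) contributes at most $\eta x+C_\varepsilon\sqrt\eta\,N$.

It remains to account for the dividends paid before $S$. These are the same along $\hat X$ as along $X$, and there are none on $\{S=0\}$. Every $t<S$ belongs to the progressively measurable set
$$\mathcal T:=\big\{t\geq 0:\ Z_t-Z_s\le\gamma'U_s+\varepsilon(N+s)\text{ for all }s\in\mathbb S\cap[0,t]\big\}.$$
Applying (2) with the kernel $Q$, we conclude that
$$V(L,P)\le(1-\eta)\,\tilde{\mathbb E}\Big[\int_{\mathcal T}e^{-qu}dL_u\Big]+\eta x+C_\varepsilon(1+\sqrt\eta\,N). \tag{9}$$

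**Step 3. A pathwise bound.** Put
$$\xi:=\max\Big\{\sup_t(X_t-m't),\ \sup_t\big(|Z_t-Ht|-\varepsilon t\big)\Big\},$$
which is integrable under $\tilde P_Z\otimes Q$. Define
$$k_\varepsilon:=\frac{H-\varepsilon}{\gamma'},\qquad m_\varepsilon:=m'+\frac{3\varepsilon}{\gamma'},\qquad\Xi:=\xi+\frac{\varepsilon N+2\xi}{\gamma'}+m_\varepsilon+k_\varepsilon .$$
Then $\tilde{\mathbb E}[\Xi]\le C\varepsilon N+C_\varepsilon$.

Let $t\in\mathcal T$ and $s\in\mathbb S\cap[0,t]$. Since $Z_t-Z_s\ge(H-\varepsilon)(t-s)-2\varepsilon s-2\xi$, the definition of $\mathcal T$ yields
$$U_s\ge k_\varepsilon(t-s)-\frac{3\varepsilon s+\varepsilon N+2\xi}{\gamma'}. \tag{10}$$
For $s=0$ this gives
$$k_\varepsilon t\le x+\Xi. \tag{11}$$

Suppose that $\mathbb S=\{0,1,2,\dots\}$. We claim that
$$L_u\le x+\Xi+m_\varepsilon u-k_\varepsilon(t-u)\qquad\text{for }0\le u\le t. \tag{12}$$
Let $s:=\lfloor u\rfloor+1$. If $s\le t$, then
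$$L_u\le L_{s-}\le x+\bar X_s-U_s\le x+\xi+m's-U_s,$$
and (10) gives (12). If $s>t$, then $t-u<1$, and (12) follows from $L_u\le x+\xi+m'u$.

Integrating by parts and using (12), we get
$$\int_{[0,t]}e^{-qu}dL_u=e^{-qt}L_t+q\int_0^te^{-qu}L_u\,du\le x+\Xi-k_\varepsilon t+(m_\varepsilon+k_\varepsilon)e_q(t).$$
Let $v^\varepsilon$ be the maximum in (4) with $(m_\varepsilon,k_\varepsilon)$ in place of $(m,k)$. The right-hand side above has derivative at most $m_\varepsilon$ in $t$. By (11), $t$ exceeds $x/k_\varepsilon$ by at most $\Xi/k_\varepsilon$. Taking the supremum over $t\in\mathcal T$, we find
$$\int_{\mathcal T}e^{-qu}dL_u\le v^\varepsilon+(1+m_\varepsilon/k_\varepsilon)\,\Xi . \tag{13}$$

If $\mathbb S=\{0\}$, we use only (11) and $L_u\le x+\Xi+m_\varepsilon u$. The same calculation gives
$$\int_{\mathcal T}e^{-qu}dL_u\le x+m_\varepsilon e_q(x/k_\varepsilon)+(1+m_\varepsilon/k_\varepsilon)\,\Xi . \tag{14}$$

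**Step 4. Conclusion.** We have $0\le m_\varepsilon-m\le C\varepsilon$ and $0\le k-k_\varepsilon\le C\varepsilon$, and $k_\varepsilon$ is bounded away from zero. The maximiser for $v^\varepsilon$ is
$$t_\varepsilon=\min\{x/k_\varepsilon,\ q^{-1}\log(1+m_\varepsilon/k_\varepsilon)\}\le CN .$$
The time $t:=t_\varepsilon k_\varepsilon/k$ is allowed in (4). Hence
$$v^\varepsilon-v_q(x)\le(m_\varepsilon+k_\varepsilon)e_q(t_\varepsilon)-(m+k)e_q(t)\le C\varepsilon N .$$
Inserting (13) into (9) and using $x\le v_q(x)$, we obtain
$$V(L,P)\le v_q(x)+C\varepsilon N+C_\varepsilon(1+\sqrt\eta\,N).$$
The right-hand side does not depend on $L$. Letting $N\to\infty$ and then $\varepsilon\downarrow0$ completes the proof of Theorem 3.1.

For Theorem 3.3, note that $e_q(x/k)\le CN$, and that $e_q(x/k_\varepsilon)\le(k/k_\varepsilon)\,e_q(x/k)$ by concavity. So (9) and (14) give
$$V(L,P)\le x+m\,e_q(x/k)+C\varepsilon N+C_\varepsilon(1+\sqrt\eta\,N).$$
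Here one coupling $P$ serves for all $L$, and the theorem follows. $\square$

### 5.4 Proof of Theorem 3.2

After time $0$ we have $dL^a_t\le d\bar X_t$. It is therefore enough to find a coupling with $\mathbb E\big[\int_0^\infty M_t\,d\bar X_t\big]<\infty$. We shall keep $X$ from setting new records around the time at which $M$ peaks.

Let $M_n^*:=\sup_{n\le t\le n+1}M_t$ and $\rho:=\mathbb E[\sqrt{M_1}]<1$. Since $\mathbb E[M_0^*]<\infty$, independence of increments gives
$$\mathbb E\big[\sqrt{M_n^*M_j^*}\big]\le C\rho^{|n-j|}\qquad\text{for all }n,j\ge0 .$$
As $M_0^*\ge1$, it follows that $M_j^*\to0$ almost surely. Let $J$ be the first index at which $M^*_j$ is maximal. On $\{J=j\}$ we have $M_n^*\le\sqrt{M_n^*M_j^*}$. Therefore
$$\mathbb E[M_n^*;J=j]\le C\rho^{|n-j|},\qquad P_Z[J=j]\le C\rho^j . \tag{15}$$

Call the interval $[n,n+1]$ *poor* if
$$\sup_{n\le t\le n+1}(X_t-X_n)\le r\qquad\text{and}\qquad X_{n+1}-X_n\le-r .$$
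For a suitable $r>0$ this has a probability $\pi>0$. Indeed, write $X=X^1+X^2$ with independent summands, where $X^1$ is a non-degenerate Brownian motion or a non-zero decreasing compound Poisson process. Choose $r$ with $\mathbb P[\bar X^2_1\le r/2]>0$, and note that $\mathbb P[\bar X^1_1\le r/2,\ X^1_1\le-3r/2]>0$.

If $[n-1,n]$ and $[n,n+1]$ are both poor, then $X_t\le X_{n-1}$ on $[n,n+1]$, so $\bar X$ is constant there.

Choose $c\in(0,1/2)$ with $\rho\pi^{-2c}<1$. Let $B_j$ be the event that $[n,n+1]$ is poor for every $n\geq 0$ with $|n-j|\le cj+1$. Then $P_X[B_j]\ge\pi^{2cj+3}$. By (15) there is $j_0\ge1$ with
$$\sum_{j\ge j_0}\frac{P_Z[J=j]}{P_X[B_j]}\le\frac12 .$$
Given $Z$, draw $X$ from $P_X[\,\cdot\mid B_J]$ if $J\ge j_0$. Otherwise draw it from
$$\frac1{P_Z[J<j_0]}\Big(P_X-\sum_{j\ge j_0}P_Z[J=j]\,P_X[\,\cdot\mid B_j]\Big),$$
which is a probability measure bounded by $2P_X$. This defines a coupling.

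Given $Z$, the expectation of $\bar X_{n+1}-\bar X_n$ is at most $\max\{r,2\mathbb E[\bar X_1]\}$. It is zero if $J\ge j_0$ and $|n-J|\le cJ$. By (15),
$$\mathbb E\Big[\int_0^\infty M_t\,d\bar X_t\Big]\le C\sum_{j<j_0}\sum_{n\ge0}\rho^{|n-j|}+C\sum_{j\ge j_0}\ \sum_{n:\,|n-j|>cj}\rho^{|n-j|}<\infty .\qquad\square$$

### 5.5 Proof of Theorem 3.6

Write $\Lambda(u):=\int_0^uF^{-1}(s)\,ds$. This function is continuous, because $\mathbb E[A]=1/q$. Under any coupling, an event $B$ satisfies $\mathbb E[A;B]\ge\Lambda(\mathbb P[B])$, by the Hardy–Littlewood rearrangement inequality.

*Lower bound.* Pay nothing until time $n$, and then pay at a constant rate $\mu'\in(0,\mu)$. Let $\phi_n$ be the probability that this strategy is never ruined. By the strong law of large numbers, $\phi_n\uparrow\phi(x)$. Under every coupling, $\varepsilon$ times the return is at least $\mu'(\Lambda(\phi_n)-\varepsilon n)$. Now let $\varepsilon\downarrow0$, then $n\to\infty$, and then $\mu'\uparrow\mu$.

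*Upper bound.* Let $B:=\{\inf_{t\le n}(x+X_t)\ge0\}$. Its probability $\phi_n'\in(0,1)$ decreases to $\phi(x)$. Choose a non-increasing function $h$ with values in $[0,1]$ such that
$$\mathbb E[h(A)]=\phi_n',\qquad\mathbb E[Ah(A)]=\Lambda(\phi_n').$$
The indicator of a lower tail, with a fractional value at its endpoint, will do. Given $Y$, draw $X$ from $P_X[\,\cdot\mid B]$ with probability $h(A)$, and from $P_X[\,\cdot\mid B^c]$ otherwise. This defines a coupling.

On $B^c$ the dividends end by time $n$. Their value is at most $(x+\bar X_n)\sup_{u\le\varepsilon n}e^{-Y_u}$, whose expectation stays bounded as $\varepsilon\downarrow0$.

To treat $B$, let $(\mathcal G_u)$ be the filtration of $Y$, and let $\Gamma_u$ be the càdlàg version of $e^{-Y_u}\mathbb E[h(A)\mid\mathcal G_u]$. Let $u<u'$. Given $\mathcal G_u$, both $e^{-Y_{u'}}$ and $A$ are limits of increasing functions of finitely many independent increments of $Z$. They are therefore associated [10], and so
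$$\mathbb E[e^{-Y_{u'}}h(A)\mid\mathcal G_u]\le\mathbb E[e^{-Y_{u'}}\mid\mathcal G_u]\,\mathbb E[h(A)\mid\mathcal G_u]\le\Gamma_u .$$
Thus $\Gamma$ is a non-negative supermartingale. We put $\Gamma_\infty:=0$.

Fix $\mu'>\mu$, a strategy $L$ and a path $X$, and let $\xi:=\sup_t(X_t-\mu't)$. The stopping times $\tau_l:=\inf\{t:L_t>l\}$ satisfy $\tau_l\ge(l-x-\xi)^+/\mu'$. By optional stopping,
$$\mathbb E\Big[h(A)\int_{[0,\infty)}e^{-Y_{\varepsilon t}}dL_t\Big]=\int_0^\infty\mathbb E[\Gamma_{\varepsilon\tau_l}]\,dl\le x+\xi+\frac{\mu'}\varepsilon\int_0^\infty\mathbb E[\Gamma_u]\,du=x+\xi+\frac{\mu'}\varepsilon\Lambda(\phi_n').$$
The variable $\xi$ is integrable under $P_X[\,\cdot\mid B]$. Hence $\limsup_{\varepsilon\downarrow0}\varepsilon\underline V^\varepsilon(x)\le\mu'\Lambda(\phi_n')$. Let $n\to\infty$ and $\mu'\downarrow\mu$. $\square$

## Conclusions

We have determined, to first order for large capital and small discount rates, what an insurer can guarantee to a foreign shareholder when only the laws of the surplus and of the exchange rate are known. Unknown dependence lowers the profit rate from $\mu$ to $m$. When $m>0$, it also ties up a reserve of $H/\gamma$ for every further year of promised dividends. A fixed annual dividend is then asymptotically optimal, and barrier strategies are not.

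Three questions remain open. We have not solved the problem exactly for fixed $x$ and $q$. When $m>0$ and $qx$ stays away from zero, Theorems 3.1 and 3.3 bound the lowest value $\underline V_q(x)$ but do not determine the leading term of $\underline V_q(x)-x$. Finally, our unfavourable couplings use both leads and lags and are not time-homogeneous. It would be of interest to find the guaranteed value when the joint increments are required to be stationary.

## References

[1] S. Asmussen and H. Albrecher, *Ruin Probabilities*, 2nd ed., World Scientific, 2010.

[2] F. Avram, Z. Palmowski and M. R. Pistorius, On the optimal dividend problem for a spectrally negative Lévy process, *Ann. Appl. Probab.* 17 (2007), 156–180.

[3] T. J. Boonen, E. J. C. Dela Vega and L. P. D. M. Garces, Optimal dividend, reinsurance, and capital injection for collaborating business lines under model uncertainty, arXiv:2603.25350.

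[4] P. Chakraborty, A. Cohen and V. R. Young, Optimal dividends under model uncertainty, *SIAM J. Financial Math.* 14 (2023), 497–524.

[5] B. de Finetti, Su un'impostazione alternativa della teoria collettiva del rischio, *Trans. XVth Internat. Congress of Actuaries* 2 (1957), 433–443.

[6] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.

[7] J. Eisenberg and P. Krühner, A note on the optimal dividends paid in a foreign currency, arXiv:1603.07615.

[8] J. Eisenberg and Z. Palmowski, Optimal dividends paid in a foreign currency for a Lévy insurance risk model, arXiv:2001.03733.

[9] P. Embrechts, G. Puccetti and L. Rüschendorf, Model uncertainty and VaR aggregation, *J. Banking Finance* 37 (2013), 2750–2764.

[10] J. D. Esary, F. Proschan and D. W. Walkup, Association of random variables, with applications, *Ann. Math. Statist.* 38 (1967), 1466–1474.

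[11] T. S. Lim and R. S. Ooi, Optimal couplings of Lévy processes in the class of immersion couplings, arXiv:2606.24290.

[12] J. Lintner, Distribution of incomes of corporations among dividends, retained earnings, and taxes, *Amer. Econ. Rev.* 46 (1956), 97–113.

[13] R. L. Loeffen, On optimality of the barrier strategy in de Finetti's dividend problem for spectrally negative Lévy processes, *Ann. Appl. Probab.* 18 (2008), 1669–1680.

[14] I. Martin, On the valuation of long-dated assets, *J. Political Economy* 120 (2012), 346–358.
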